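# The Price of Unlogged Propensities: Minimax Off-Policy Evaluation and Learning When the Logger Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for analyzing bandit data usually require the probabilities with which actions were chosen. We determine what is lost when these probabilities were never recorded and the logging policy changed over time. The logger moves among $M$ known candidates, each playing every action with probability at least $g$, in at most $B$ runs. The candidates it uses and the times at which it switches are hidden and may depend on past data. The mean reward is an arbitrary bounded function. Once $\log M\gtrsim\log(1/g)\log T$, the minimax error for evaluating a policy from $T$ rounds is

$$
\frac1{\sqrt{gT}}+\min\left\{\frac{B\log M}{gT},\ \frac{\sqrt B\,\log M}{g^{3/2}\,T},\ \frac{\sqrt{\log M}}{g\sqrt T}\right\},
$$

capped at one. Our bounds match up to a factor $\log(1/g)$, and up to universal constants when switching is unrestricted. The same additive price governs policy learning. For fixed $g$, about $T/\log^2M$ hidden updates therefore cost nothing in rate, and the root-$T$ rate survives even if the logger changes in every round. In the latter case the dependence of the sample complexity on exploration worsens from $1/g$ to $1/g^2$.

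## 1 Introduction

Records of past decisions are widely used to assess rules that were never deployed, for example in medicine (Murphy, 2003), news recommendation (Li et al., 2011) and advertising (Bottou et al., 2013). A record shows only the reward of the chosen action. An analyst who does not trust a reward model must therefore correct for how actions were chosen.

This correction is well understood when the assignment probabilities, or *propensities*, are logged, even if the system was learning as it collected the data (Luedtke and van der Laan, 2016; Hadad et al., 2021; Bibaut et al., 2021; Zhan et al., 2024). Two common kinds of data lack this information.

1. **Production logs.** A system is retrained repeatedly, and its logs omit the propensity and the model version behind each decision.
2. **Records of evolving practice.** Decision makers revise their rules in light of earlier outcomes, without documenting the revisions.

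Some knowledge of the logger is necessary, since uniformly consistent estimation is impossible if both the propensity and the reward function are arbitrary (Robins and Ritov, 1997). We assume that the analyst knows a class of $M$ candidate loggers, where $M$ may be exponentially large. Three obstacles remain.

First, an individual logger may generate a single observation, so it cannot be estimated. This is why Zhan et al. (2024) require recorded propensities.

Second, the time average of the loggers can be estimated, but only slowly. It lies in the convex hull of the class, where the optimal $L^2$ error for large $M$ is $(\log M/T)^{1/4}$ (Tsybakov, 2003). A doubly robust estimator would offset this error with an accurate reward model, and none is available.

Third, the average logger is itself a function of the data that it is used to weight. Later observations also depend on earlier ones, which rules out ordinary cross-fitting.

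We ask whether root-$T$ accuracy is still possible, and how its cost depends on the frequency of updates.

### 1.1 Our Contributions and Related Work

We prove lower and upper bounds for evaluation and for learning. Write $L=\log M$. With logged propensities, the minimax regret over a finite policy class $\Pi$ has order $\sqrt{\log|\Pi|/(gT)}$. Without them, the following price is added, shown here for $g^2T\ge L\gtrsim \log(1/g)\log T$.

| Number of runs | Price of not logging |
|---|---|
| $B\le 1/g$ | $BL/(gT)$ |
| $1/g\le B\le gT/L$ | $\sqrt B\,L/(g^{3/2}T)$ |
| $B\ge gT/L$ | $\sqrt L/(g\sqrt T)$ |

Theorem 1 gives the lower bound, using loggers that do not even react to the data. It loses at most a factor $\log(1/g)$, and loses only a constant when $B=T$. Theorem 2 gives the upper bound against every adaptive logger, with unknown switching times. Our estimators are not computationally efficient.

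The closest results for changing, unknown loggers are the following. Strehl et al. (2010), extending Langford et al. (2008), weight by an estimate of the time-averaged propensity. Their loggers are nonadaptive, and their bias bound is first order in the estimation error, which gives $T^{-1/4}$ in our model. Kato et al. (2021) obtain root-$T$ inference under adaptivity. They require the logger to converge, and both the logger and the reward function to be estimable. Kato (2021) relaxes convergence of the logger to convergence of its time average. We need neither convergence nor an estimable reward function. We know of no published minimax rate in terms of $B$ or $g$ for this problem.

Our estimators have the augmented inverse propensity weighted (AIPW) form of Robins et al. (1994). The augmentation need not approximate the reward function. It only matches enough of its moments to cancel the propensity error. Wang and Shah (2024) introduced this idea for i.i.d. data with a sparse logistic propensity. Our main technical step makes it work for adaptive mixtures: we write ratios of mixtures exactly as averages of bounded functions with mean description length $O(L/g)$.

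### 1.2 Other Related Work

Debiasing against a function class also appears in Hirshberg and Wager (2021) and Gu et al. (2026). Our moment conditions are a form of multiaccuracy (Hébert-Johnson et al., 2018), which Kim et al. (2022) connect to propensity weighting.

Several tools are borrowed. The series for ratios is that of geometric resampling (Neu and Bartók, 2013). The propensity fit follows the pattern of $\rho$-estimation (Baraud et al., 2017). We track the logger by combining switching experts (Herbster and Warmuth, 1998) with a tempered posterior (Zhang, 2006). The lower bound perturbs propensity and reward together, as in Robins et al. (2009), and uses a truncated second moment (Ingster and Suslina, 2003).

## 2 Offline Evaluation and Learning without Propensities

There are $K\ge2$ actions. In round $t\in[T]$ a context $X_t$ arrives, an action $W_t$ is drawn, and the reward $Y_t=Y_t(W_t)$ is observed. Let $\mathcal F_{t-1}$ contain the first $t-1$ rounds and all randomness used to select the loggers $e_1,\dots,e_t$.

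**Assumption 1.**

(a) The vectors $(X_t,Y_t(1),\dots,Y_t(K))$ are identically distributed, with rewards in $[0,1]$. The $t$-th vector is independent of $\mathcal F_{t-1}$.

(b) Given $\mathcal F_{t-1}$ and this vector, $W_t=w$ with probability $e_t(X_t;w)$. The logger $e_t$ is $\mathcal F_{t-1}$-measurable and belongs to a class $\mathcal E$ of size at most $M$, where $M\ge2$. Every $e\in\mathcal E$ satisfies $e(x;w)\ge g>0$.

(c) The sequence $e_1,\dots,e_T$ consists of at most $B\le T$ constant runs.

The analyst knows $\mathcal E,g,B$ and observes only $(X_t,W_t,Y_t)_{t\le T}$.

**Remark 1.** The choice $B=T$ makes (c) vacuous. It also covers loggers in the convex hull of $\mathcal E$, which can be implemented by first drawing a component. An infinite class can be replaced by a cover of radius $\alpha/T$ in total variation, uniformly over contexts. A round-by-round coupling shows that this adds at most $\alpha$ to any failure probability.

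### 2.1 Policies and Metrics

Let $\mu(x;w)=\mathbb E[Y_t(w)\mid X_t=x]$. A policy $\pi:\mathcal X\to[K]$ has value $Q(\pi)=\mathbb E\,\mu(X;\pi(X))$. Its regret in a class $\Pi$ is $R(\pi)=\max_{\pi'\in\Pi}Q(\pi')-Q(\pi)$.

### 2.2 Logger Complexity

Define

$$
\varepsilon^2=\frac{B\log(MT)}{gT},\qquad \delta^2=\frac{\log M}{g^2T},\qquad \Psi=\min\{1,\varepsilon^2,\varepsilon\delta,\delta\}.
$$

The quantity $\varepsilon$ measures how well the current logger can be tracked. The quantity $\delta$ measures the complexity of the convex hull of $\mathcal E$. Constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, are universal.

## 3 Lower Bound

**Theorem 1.** *Let $g\le1/4$, $T\ge2$ and $\log M\ge C\log(1/g)\log T$. Put $\Psi_-=\Psi$ if $B=T$, and $\Psi_-=\Psi/\log(1/g)$ otherwise. The following hold with two actions.*

*(a) There are $\mathcal X,\mathcal E,\pi$ such that every estimator, on some instance satisfying Assumption 1, has with probability at least $1/5$*

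$$
|\widehat Q-Q(\pi)|\ge c\Big(\Psi_-+\min\big\{1,(gT)^{-1/2}\big\}\Big).
$$

*(b) For every $N\ge2$ there are $\mathcal X,\mathcal E,\Pi$ with $|\Pi|\le N$ such that every learner $\hat\pi\in\Pi$, on some instance, has with probability at least $1/5$*

$$
R(\hat\pi)\ge c\Big(\Psi_-+\min\big\{1,\sqrt{\log N/(gT)}\big\}\Big).
$$

### 3.1 Proof of Theorem 1

It suffices to prove each summand separately. Throughout, action 1 has Bernoulli rewards and action 2 pays a known constant. The functions $e$ and $\mu$ refer to action 1, and the evaluated policy always plays it. Write $L=\log M$.

**Step 1: The term present with logged propensities.** We use the construction of Zhan et al. (2024, Theorem 1). Contexts are uniform on $d=\lfloor\log_2N\rfloor$ points, $\Pi$ contains all policies, and $e\equiv g$. Action 2 pays $1/2$. At each point action 1 has mean $1/2\pm\gamma$, where $\gamma=c\min\{1,\sqrt{d/(gT)}\}$.

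Flipping one sign gives Kullback–Leibler divergence $O(\gamma^2gT/d)$, hence total variation at most $1/3$. Under uniform signs, the expected fraction of wrong decisions is therefore at least $1/3$. That fraction is at least $1/6$ with probability at least $1/5$, and then the regret is at least $\gamma/6$. The case $d=1$ gives the term in (a).

**Step 2: Hidden confounding.** Fix an integer $k\le M^{1/8}$ and positive numbers $p\le g$ and $\gamma\le1/2$ with $\gamma^2kp\le1/2$. Let $V=\lfloor(M-1)/k\rfloor$. A context is a $k\times V$ array of independent Bernoulli$(p)$ variables. The class $\mathcal E$ consists of

$$
e_{ij}(x)=g+x_{ij}/2\qquad\text{and}\qquad e_0\equiv g+p/2 .
$$

For $J\in[V]^k$, write $z_i=x_{i,J_i}$ and set

$$
\mu_J(x)=\tfrac12+\tfrac14\sin(\gamma Z),\qquad Z=\textstyle\sum_{i\le k}(z_i-p).
$$

Alternative $J$ has mean reward $\mu_J$ and uses only the loggers $e_{i,J_i}$, on a schedule specified below. The null uses $e_0$ and the constant mean reward $\mu_0=\mathbb E[e_{i,J_i}\mu_J]/e_0$, which depends on neither $i$ nor $J$.

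Let $Z'$ be $Z$ without its first summand. Since $\cos y\ge1-y^2/2$,

$$
\operatorname{Cov}(z_1,\sin\gamma Z)=p(1-p)\gamma\int_{-p}^{1-p}\mathbb E\cos\big(\gamma(Z'+s)\big)\,ds\ge\frac{p\gamma}3 .
$$

The values under the null and the alternatives thus differ by

$$
\mu_0-\mathbb E\mu_J=\frac{\operatorname{Cov}(z_1,\sin\gamma Z)}{8e_0}\ge\frac{p\gamma}{36g}.\tag{1}
$$

Let action 2 pay the midpoint of these values, and in (b) use the two constant policies. Suppose the null and the uniform mixture of alternatives are within total variation $1/3$. Le Cam's two-point argument then gives error and regret at least half of (1), with probability at least $1/3$.

**Step 3: A second-moment criterion.** Let $\Lambda_J=\prod_t\Lambda_{J,t}$ be the likelihood ratio against the null. For $J,J'$, let $O=\{i:J_i=J'_i\}$. We will find events $G_J$, of probability at least $0.99$ under alternative $J$, such that

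$$
\mathbb E_0[\Lambda_J\Lambda_{J'}\mathbf 1_{G_J}]\le e^{|O|L/2}.\tag{2}
$$

This suffices. The average $\tilde\Lambda$ of $\Lambda_J\mathbf 1_{G_J}$ over $J$ has mean at least $0.99$. Its second moment is at most $(1+\sqrt M/V)^k\le\exp(2M^{-1/4})\le1.01$. The untruncated average is therefore within $0.01+\sqrt{0.03}$ of one in $L^1$.

Given its context, a round has three outcomes $o$: action 1 with reward one, action 1 with reward zero, and action 2. Their probabilities under $J$ are $q_o=e\mu_J,\ e(1-\mu_J),\ 1-e$. Their null probabilities are $q_o^0=\mathbb Eq_o\ge g/4$.

Let $\mathcal G=\sigma(z_i:i\in O)$ and $\bar q_o=\mathbb E[q_o\mid\mathcal G]$. Given $\mathcal G$, the probabilities under $J$ and $J'$ are independent and have the same mean. Hence, for every $\mathcal G$-measurable $w\ge0$,

$$
\mathbb E_0[w\Lambda_{J,t}\Lambda_{J',t}]=\mathbb E\Big[w\sum_o\frac{\bar q_o^2}{q_o^0}\Big]=\mathbb E\Big[w\Big(1+\sum_o\frac{(\bar q_o-q_o^0)^2}{q_o^0}\Big)\Big].\tag{3}
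$$

We also use the Efron–Stein inequality $\operatorname{Var}F\le p\sum_{i\in O}\mathbb E(\partial_iF)^2$ for $\mathcal G$-measurable $F$. Here $\partial_i$ is the difference between the values at $z_i=1$ and $z_i=0$.

**Step 4: Unrestricted switching.** Take $p=g$, $\gamma=c\min\{1,\delta\}$ and $k=\lceil1/(g\gamma)\rceil$. The conditions of Step 2 hold if $c$ is small and the constant in the theorem is then chosen large.

In each round the logger draws $i$ uniformly, so the effective propensity is $e=g+\sum_iz_i/(2k)$. We have $\mathbb Ee^2\le3g^2$ and $|\partial_iq_o|\le1/(2k)+\gamma e/4$. By Jensen's inequality, $\operatorname{Var}\bar q_o\lesssim g^3\gamma^2|O|$. Each factor (3) with $w=1$ is thus at most $1+Cg^2\gamma^2|O|$.

Since $Tg^2\gamma^2\le c^2L$, (2) holds without truncation. The gap (1) has order $\min\{1,\delta\}$, which equals $\Psi$ when $B=T$.

**Step 5: At most $B$ runs.** Take

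$$
k=\max\big\{1,\min\{B,\lfloor gT/L\rfloor\}\big\},\quad p=\frac{cg}{\log(1/g)}\min\Big\{1,\frac{kL}{gT}\Big\},\quad\gamma=c\min\Big\{1,\sqrt{\frac L{gTp}}\Big\}.
$$

Either $k=1$ or $k\le gT/L$, so $\gamma^2kp\le c^2$ and Step 2 applies. Divide time into $k$ runs of length at most $2T/k$, and use $e_{i,J_i}$ in run $i$.

Let $N_i$ count the rounds of run $i$ with $z_i=1$. Put $N_0=L/(4\log(1/g))$ and $G_J=\{\max_iN_i\le N_0\}$. For small $c$ we have $\mathbb EN_i\le N_0/6$. Chernoff's bound and the assumption on $M$ give $\mathbb P(G_J^c)\le k2^{-N_0}\le0.01$. Moreover,

$$
\mathbf 1_{G_J}\le e^{|O|L/4}\prod_{i\in O}g^{N_i}.
$$

It remains to bound (3) for a round of run $i$, with $w=g^{z_i}$ if $i\in O$ and $w=1$ otherwise.

If $i\notin O$, then $|\partial_j\bar q_o|\le e_0\gamma/4$ for every $j\in O$. The factor is at most $1+Cg\gamma^2p|O|$.

If $i\in O$, the event $z_i=1$ contributes at most $p\cdot g\cdot4/g=4p$. On $z_i=0$,

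$$
|\bar q_o-q_o^0|\le g\,\big|\mathbb E[\mu_J\mid\mathcal G]-\mathbb E\mu_J\big|+p .
$$

Since $p\le g$, the factor is at most $1+Cp+Cg\gamma^2p|O|$.

Multiplying over rounds, the logarithm of the left side of (2) is at most

$$
|O|\big(L/4+CTp/k+CTg\gamma^2p\big)\le|O|L/2 .
$$

Finally, $p/g\gtrsim\min\{1,\varepsilon^2\}/\log(1/g)$. The gap (1) is therefore at least a constant times $\min\{p/g,\delta\sqrt{p/g}\}\gtrsim\Psi/\log(1/g)$. ∎

## 4 Upper Bound

### 4.1 The Estimator

Fix a policy $\pi$. Abbreviate $A_t=\mathbf 1\{W_t=\pi(X_t)\}$, $e(x)=e(x;\pi(x))$ and $\mu(x)=\mu(x;\pi(x))$. Write $Pf=\int f\,dP_X$, so that $Q(\pi)=P\mu$.

We use five consecutive blocks of $n=\lfloor T/5\rfloor$ rounds. Within a block, $P_n$ denotes the average over rounds, with functions evaluated at $X_t$. A bar denotes the block average of a sequence of functions, as in $\bar e=n^{-1}\sum_te_t$. For a confidence level $\alpha\in(0,1/2]$, put

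$$
\nu^2=\frac{\log(2/\alpha)}{gT},\qquad\Delta=\delta^2+\nu^2,\qquad\Gamma=\varepsilon^2+\nu^2 .
$$

The estimator uses three subroutines and a countable dictionary $\Phi$ of test functions, constructed in Lemma 2.

- **Fit** takes observations $\xi_t$, a weight $f$ and a compact set $\mathcal C$ of mixtures. It returns a minimizer over $p\in\mathcal C$ of $\max_{q\in\mathcal C}S(p,q)$, where
$$
S(p,q)=P_n\Big[f\Big(\xi-\frac{p+q}2\Big)\Big(\frac1p-\frac1q\Big)\Big].
$$
- **Match** uses the contexts of a block to find $m:\mathcal X\to[0,2]$ whose population moments approximate given targets (Lemma 3).
- **Track** uses past data to produce a forecast $\check e_t\in\mathcal E$ of $e_t$ (Lemma 4).

**Algorithm 1: estimating $P[f\mu]$ for a weight $f:\mathcal X\to[0,1]$.**

1. On block 1, compute $\hat e_1=\mathrm{Fit}(A,f,\operatorname{conv}\mathcal E)$ and $b_\phi=P_n[f\phi AY/\hat e_1]$ for $\phi\in\Phi$.
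2. On block 2, match $P[mf\phi]$ to $b_\phi$ for all $\phi\in\Phi$.
3. On block 3, compute $\hat e_3=\mathrm{Fit}(A,f,\operatorname{conv}\mathcal E)$ and return $\hat\theta(f)=P_n[fm+fA(Y-m)/\hat e_3]$.

**Algorithm 2: estimating $Q(\pi)$.**

- If $\varepsilon>1$, return $\hat\theta(1)$.
- If $\delta<\varepsilon\le1$, match $P[m\phi]$ to $\hat\theta(\phi_+)-\hat\theta(\phi_-)$ for all $\phi\in\Phi$ on block 4. On block 5, fit a correction $\hat a$ and return
$$
\widehat Q=P_n\big[m+\zeta/\hat a\big],\qquad\zeta_t=\frac{gA_t\,(Y_t-m(X_t))}{\check e_t(X_t)}.\tag{4}
$$
- If $\varepsilon\le\min\{1,\delta\}$, obtain the targets by weighting block 1 with $1/\check e_t$, match them on block 4, and return (4) with $\hat a\equiv g$.

The output is clipped to $[0,1]$. Section 5 specifies all remaining inputs in terms of known quantities.

### 4.2 Error and Regret Analysis

**Theorem 2.** *Under Assumption 1, with probability at least $1-\alpha$, Algorithm 2 satisfies*

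$$
|\widehat Q(\pi)-Q(\pi)|\le C\Big(\sqrt{\frac{\log(2/\alpha)}{gT}}+\Psi\Big).
$$

**Corollary 1.** *For finite $\Pi$, run Algorithm 2 at level $\alpha/|\Pi|$ for each policy, and let $\hat\pi$ maximize the estimates. With probability at least $1-\alpha$,*

$$
R(\hat\pi)\le C\Big(\sqrt{\frac{\log(2|\Pi|/\alpha)}{gT}}+\Psi\Big).
$$

The corollary follows from a union bound and $R(\hat\pi)\le2\max_\pi|\widehat Q(\pi)-Q(\pi)|$.

### 4.3 Two Cases

**Fixed exploration.** Suppose $g$ is constant and $\log T\lesssim\log M\le\sqrt T$, within the range of Theorem 1. The two theorems match up to constants for every $B$. The evaluation error retains its logged-propensity order $T^{-1/2}$ exactly when $B=O(T/\log^2M)$.

**Unrestricted switching.** Suppose $B=T$, $g=T^{-a}$ with $a>0$, and $\log M$ is polylogarithmic in $T$, again within the range of Theorem 1. With logged propensities, consistent evaluation is possible for all $a<1$. Without them, it is possible for every such class exactly when $a<1/2$.

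## 5 Proof of the Upper Bound

We may assume $T\ge5$, so $n\ge T/10$. It suffices to bound the failure probability by $O(\alpha)$, since rescaling $\alpha$ changes $\nu$ by a constant factor. The analyst's independent random seeds are included in $\mathcal F_0$.

### 5.1 Uniform Concentration for Ratios of Mixtures

Call a countable family of functions $\phi:\mathcal X\to[-1,1]$ *coded* if it carries lengths $\ell(\phi)$ with $\sum_\phi e^{-\ell(\phi)}\le1$. Lemmas 1–4 are proved in the appendix.

**Lemma 1.** *On a block, let $\xi_t\in[-2,2]$ be adapted, and let $h_t,c_t$ be predictable functions with*

$$
\mathbb E[\xi_t\mid\mathcal F_{t-1},X_t]=h_t(X_t),\qquad\mathbb E[\xi_t^2\mid\mathcal F_{t-1},X_t]\le c_t(X_t).
$$

*Fix $\lambda\in(0,1]$ and a coded family. With probability at least $1-\alpha$, every member satisfies*

$$
|P_n[\xi\phi]-P[\bar h\phi]|\le\lambda P[\bar c\phi^2]+\frac{2(\ell(\phi)+\log(2/\alpha))}{\lambda n}.
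$$

Define the finite class

$$
\mathcal A=\mathcal E\cup\big\{\tfrac g2(1+e/e'):e,e'\in\mathcal E\big\}.
$$

It has at most $2M^2$ members, all with values in $[g/2,1]$, and it contains the constant $g$. For $a\in\mathcal A$, let $v_a=a/g-1$ and $H_a=\min\{|v_a|,v_a^2\}$. For a distribution $\beta$ on $\mathcal A$, let $p_\beta$ and $H_\beta$ be the $\beta$-averages of $a$ and $H_a$. Note that $p_\beta/g\le2+H_\beta$.

**Lemma 2.** *There is a coded family $\Phi$, depending only on $\mathcal A$ and $g$, with the following property. For all $\beta,\beta'$, each function below equals $4\mathbb E\tilde\phi$ for a random $\tilde\phi\in\Phi$ with $\mathbb E\ell(\tilde\phi)\lesssim(\log M)/g$:*

1. *$g/p_\beta$, with $\tilde\phi\ge0$;*
2. *$g/p_\beta-1$, with $\mathbb E\tilde\phi^2\lesssim H_\beta$ pointwise;*
3. *$(p_\beta-p_{\beta'})/(p_\beta+p_{\beta'})$, with $\mathbb E\tilde\phi^2\lesssim H_\beta+H_{\beta'}$ pointwise.*

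The inequality of Lemma 1 holds for all $\phi\in\Phi$ at once. We may therefore average it over any distribution on $\Phi$, including one that depends on the data. Part 1 of Lemma 2, together with $\tilde\phi^2\le\tilde\phi$, gives for all $\beta$

$$
|P_n[\xi/p_\beta]-P[\bar h/p_\beta]|\lesssim\lambda P[\bar c/p_\beta]+\Delta/\lambda.\tag{5}
$$

Next let $\psi_\beta=1/p_\beta-1/g$, and suppose $\bar c\le8p_{\beta'}$. In part 2 we have $(\bar c/g)\,\mathbb E\tilde\phi^2\lesssim(2+H_{\beta'})\min\{1,H_\beta\}$. Hence, for all $\beta$,

$$
|P_n[\xi\psi_\beta]-P[\bar h\psi_\beta]|\lesssim\lambda P[H_\beta+H_{\beta'}]+\Delta/\lambda.\tag{6}
$$

A union bound over $|\mathcal A|$ choices of $\xi$ changes only the constants in (5) and (6).

### 5.2 Guarantees for the Subroutines

**Lemma 3 (Match).** *Before a block, fix a coded family $\{\phi_i\}$, envelopes $|\phi_i|\le F_i\le1$, targets $b_i$, tolerances $s_i\ge0$, and numbers $\kappa\ge1$ and $\lambda\in(0,1]$. Suppose some unknown $m^*:\mathcal X\to[0,2]$ satisfies*

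$$
|b_i-P[m^*\phi_i]|\le\kappa\lambda PF_i^2+s_i\quad\text{for all }i.
$$

*From these inputs and the contexts of the block, one can construct $m:\mathcal X\to[0,2]$ such that, with probability at least $1-\alpha$, for all $i$,*

$$
|P[(m-m^*)\phi_i]|\lesssim\kappa\Big(\lambda PF_i^2+s_i+\frac{\ell(\phi_i)+\log(2/\alpha)}{\lambda n}\Big).
$$

We always take $\kappa$ to be a large universal constant and read the tolerances from the bound established for the targets.

**Lemma 4 (Track).** *There are forecasts $\check e_t\in\mathcal E$, computed from past observations and random seeds, such that the functions $a_t=\frac g2(1+e_t/\check e_t)\in\mathcal A$ satisfy $n^{-1}\sum_{t\le T}PH_{a_t}\lesssim\Gamma$ with probability at least $1-\alpha$.*

To analyze Fit, define $D_f(p,q)=P[f(p-q)^2/(pq)]$. Suppose some $q\in\mathcal C$ satisfies

$$
S(p,q)\ge\tfrac14D_f(p,q)-\eta\quad\text{for all }p\in\mathcal C.\tag{7}
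$$

Since $S$ is antisymmetric, $\max_pS(q,p)\le\eta$. The output $\hat p$ then has $S(\hat p,q)\le\eta$, and so $D_f(\hat p,q)\le8\eta$.

We also record some elementary facts. For $\rho>0$, put $d=(\rho-1)^2/\rho$ and $u=(\rho-1)/(\rho+1)$. Then

$$
\rho+1/\rho=2+d,\qquad|\rho-1-2u|\le d,\qquad u^2\le d,\qquad(1-\min\{\rho,2\})^2\le2d.\tag{8}
$$

### 5.3 Arbitrarily Many Switches

**Proposition 1.** *There is a universal $c_0\in(0,1]$ with the following property. For every $B$, every fixed $f:\mathcal X\to[0,1]$ and every $\lambda\in(0,c_0]$, with probability $1-O(\alpha)$, Algorithm 1 satisfies*

$$
|\hat\theta(f)-P[f\mu]|\lesssim\tau:=\lambda Pf^2+\Delta/\lambda .
$$

*Proof.* **Step 1: The average loggers.** On block 1 or block 3,

$$
S(p,\bar e)=P_n[fA/p]-P_n[fA/\bar e]+\tfrac12P_n\big[f(p/\bar e-\bar e/p)\big].
$$

Replacing $A$ by $\bar e$ and $P_n$ by $P$ gives $D_f(p,\bar e)/2$. Apply (5) with $\xi_t=f(X_t)A_t$. Apply it also with $\xi_t=(fe)(X_t)$ for each $e\in\mathcal E$, taking $c_t=f^2e$, and average over $e$. Uniformly over $p\in\operatorname{conv}\mathcal E$,

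$$
\big|S(p,\bar e)-\tfrac12D_f(p,\bar e)\big|\lesssim\lambda P\big[f^2(1+\bar e/p+p/\bar e)\big]+\Delta/\lambda\lesssim\tau+\lambda D_f(p,\bar e).
$$

The last step uses (8) and $f^2\le f$. For small $c_0$, (7) holds with $\eta\lesssim\tau$. Writing $\bar e_j$ for the average logger of block $j$, we obtain

$$
D_f(\hat e_j,\bar e_j)\lesssim\tau,\qquad j=1,3.\tag{9}
$$

**Step 2: The augmentation.** Let $\rho_j=\bar e_j/\hat e_j$ and $m^*=\mu\min\{\rho_1,2\}$. By (8) and (9), both $\lambda P[f^2\rho_j]$ and $P[f(\rho_1-2)_+]$ are $O(\tau)$. For each $\phi\in\Phi$, apply (5) to $\xi=f\phi AY$ at level $\alpha e^{-\ell(\phi)}$. Simultaneously over $\Phi$,

$$
|b_\phi-P[m^*f\phi]|\lesssim\lambda Pf^2+\frac1\lambda\Big(\Delta+\frac{\ell(\phi)}{gT}\Big).
$$

Condition on block 1 and apply Lemma 3 to the family $\{f\phi\}$ with envelope $f$. The same bound then holds for $|P[(m-m^*)f\phi]|$. Let $u=(\bar e_3-\hat e_3)/(\bar e_3+\hat e_3)$. Averaging with part 3 of Lemma 2 gives

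$$
|P[(m-m^*)fu]|\lesssim\tau.\tag{10}
$$

This is valid although $u$ is determined after $m$, because the bound holds for every member of $\Phi$.

**Step 3: The bias.** The function $m$ is fixed before block 3. Apply (5) to $\xi=fA(Y-m)$, and Lemma 1 to $\xi=fm$ with the single test function $1$. This gives

$$
\hat\theta(f)-P[f\mu]=P[f(\rho_3-1)(\mu-m)]+O(\tau).
$$

By (8) and (9), replacing $\rho_3-1$ by $2u$ costs $O(\tau)$. By (10), so does replacing $m$ by $m^*$. The remaining term is bounded by Cauchy–Schwarz:

$$
|P[fu(\mu-m^*)]|\le\sqrt{P[fu^2]\,P[f(1-\min\{\rho_1,2\})^2]}\lesssim\tau.\qquad∎
$$

Take $f=1$ and $\lambda=c_0\min\{1,\sqrt\Delta\}$. After clipping, the error is $O(\min\{1,\delta+\nu\})$. This proves Theorem 2 when $\varepsilon>1$.

### 5.4 Limited Switching

Now let $\varepsilon\le1$. We may also assume $\nu\le1$, so $\Gamma\le2$. Lemma 4 gives $P\bar H\lesssim\Gamma$ on every block, where $\bar H$ is the block average of $H_{a_t}$.

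Let $m:\mathcal X\to[0,2]$ be fixed before block 5, and put $r=\mu-m$. The variable $\zeta_t$ in (4) lies in $[-2,2]$. Its conditional mean is $(2a_t-g)r$ and its conditional second moment is at most $8a_t$. Apply Lemma 1 with $\lambda=\nu$ and test function $1$ to both $m$ and $\zeta$. Since $P\bar a/g\le2+P\bar H\lesssim1$,

$$
P_n[m+\zeta/g]=Pm+P[(2\bar a-g)r/g]+O(\nu).\tag{11}
$$

#### The case $\delta<\varepsilon\le1$

Here $\Delta\le\Gamma$. Set $\lambda=c_0\sqrt{\Delta/\Gamma}$ and $\tau=\sqrt{\Delta\Gamma}$, so that $\lambda\Gamma+\Delta/\lambda\lesssim\tau$.

**Step 1: The augmentation.** For each $\phi\in\Phi$, apply Proposition 1 to its positive and negative parts at level $\alpha e^{-\ell(\phi)}$. Then apply Lemma 3 on block 4, with $m^*=\mu$ and envelopes $|\phi|$. For all $\phi\in\Phi$,

$$
|P[r\phi]|\lesssim\lambda P\phi^2+\frac1\lambda\Big(\Delta+\frac{\ell(\phi)}{gT}\Big).\tag{12}
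$$

**Step 2: The correction.** On block 5, let $\mathcal B=\{\beta:P_nH_\beta\le C_1\Gamma\}$ for a large constant $C_1$. This set is compact and contains the point mass at $g$. Since $0\le H_a\le1/g$, Bernstein's inequality gives, simultaneously over $\mathcal A$,

$$
P_nH_a\le2PH_a+C\Gamma,\qquad PH_a\le2P_nH_a+C\Gamma .
$$

Thus $\mathcal B$ contains the empirical distribution of the $a_t$, and every $\beta\in\mathcal B$ has $PH_\beta\lesssim\Gamma$.

Let $\xi_t=\frac g2(1+A_t/\check e_t(X_t))\in[0,1]$, which has conditional mean $a_t$. Define $\mathcal C=\{p_\beta:\beta\in\mathcal B\}$ and $\hat a=\mathrm{Fit}(\xi,1,\mathcal C)$.

In $S(p,\bar a)$, write $1/p-1/\bar a$ as a difference of two functions $\psi_\beta$. Apply (6) to $\xi_t$. Apply it also to $a(X_t)$ for each $a\in\mathcal A$, and average over the mixtures defining $p$ and $\bar a$. This yields $S(p,\bar a)=D_1(p,\bar a)/2+O(\tau)$ uniformly over $\mathcal C$. By (7), $D_1(\hat a,\bar a)\lesssim\tau$.

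**Step 3: The bias.** Write $1/\hat a=1/g+(1/\hat a-1/g)$. Use (11) for the first part, and (6) with $\xi=\zeta$ for the second. We obtain

$$
\widehat Q-Q=2P[r(\bar a/\hat a-1)]-P[r(g/\hat a-1)]+O(\nu+\tau).
$$

By (8), replacing $\bar a/\hat a-1$ by $2(\bar a-\hat a)/(\bar a+\hat a)$ costs $O(\tau)$. Both functions now multiplying $r$ are covered by parts 2 and 3 of Lemma 2, with $\mathbb E P\tilde\phi^2\lesssim\Gamma$. Averaging (12) bounds both terms by $O(\tau)$. Finally,

$$
\tau\le(\delta+\nu)(\varepsilon+\nu)\le\varepsilon\delta+3\nu=\Psi+3\nu .
$$

#### The case $\varepsilon\le\min\{1,\delta\}$

Use the test functions $\phi_a=\min\{v_a,1\}$ for $a\in\mathcal A$, each with length $\log|\mathcal A|$. By considering $|v_a|\le1$ and $|v_a|>1$ separately,

$$
\phi_a^2\le H_a,\qquad|v_a-\phi_a|\le H_a,\qquad|v_a\phi|\le H_a+\phi^2\ \text{ whenever }|\phi|\le1.\tag{13}
$$

On block 1, let $b_a=P_n[\phi_aAY/\check e]$. Note that $e_t/\check e_t=1+2v_{a_t}$, and let $\bar v$ be the block average of $v_{a_t}$. Lemma 1 with $\xi=gAY/\check e$ and $\lambda=1$ gives

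$$
\big|b_a-P[(1+2\bar v)\mu\phi_a]\big|\le P[(1+2\bar v)\phi_a^2]+C\Gamma .
$$

By (13) and $P\bar H\lesssim\Gamma$, it follows that $|b_a-P[\mu\phi_a]|\lesssim P\phi_a^2+\Gamma$.

Lemma 3 on block 4, with $\lambda=1$, gives the same bound for $|P[r\phi_a]|$. Using (13) again, $|P[rv_a]|\lesssim PH_a+\Gamma$ for every $a\in\mathcal A$. On block 5, (11) now yields

$$
\widehat Q-Q=2P[r\bar v]+O(\nu)=O(\Gamma+\nu)=O(\varepsilon^2+\nu).
$$

Since $\Psi=\varepsilon^2$ in this case, Theorem 2 is proved. ∎

## 6 Discussion

Knowledge of a class of loggers can replace recorded propensities, even when the logger never settles and the reward function cannot be learned. Within the range of Theorem 1, the price comes from hidden change itself: letting the logger react to the data raises it by at most a factor of order $\log(1/g)$.

Three questions remain. The first is to remove that factor for intermediate $B$. The second is to attain these rates efficiently, since Fit is nonconvex and Match ranges over a countable dictionary. The third concerns exploration floors that decay within the experiment. Our upper bound applies with the smallest floor, but we do not know whether it is then sharp.

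## Appendix A: Proofs of the Main Lemmas

Write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$.

### A.1 Proof of Lemma 1

Let $U_t=\xi_t\phi(X_t)$. Since $X_t$ is independent of $\mathcal F_{t-1}$, we have $\mathbb E_tU_t=P[h_t\phi]$ and $\mathbb E_tU_t^2\le P[c_t\phi^2]$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ shows that

$$
\exp\Big(\pm\frac\lambda2\sum_t\big(U_t-P[h_t\phi]\big)-\frac{\lambda^2}4\sum_tP[c_t\phi^2]\Big)
$$

has mean at most one. Apply Markov's inequality at level $\alpha e^{-\ell(\phi)}/2$, and sum over both signs and all $\phi$. ∎

### A.2 Proof of Lemma 2

Note that $g\le1/2$. Let $k=\lceil2/g\rceil$, so that $(1-g/2)^k\le e^{-1}$ and $gk\le3$. For a level $l\ge1$, take $a_1,\dots,a_{lk}\in\mathcal A$ and signs $\sigma_1,\dots,\sigma_{lk}$. Define

$$
S_i=\prod_{j<i}(1-a_j),\qquad U=2^{l-2}\sum_{i=(l-1)k+1}^{lk}gS_i,\qquad V=2^{l-2}\sum_{i=(l-1)k+1}^{lk}\sigma_ia_iS_i .
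$$

Let $U^0,V^0$ be the same expressions with every $a_j$ replaced by $g$. The family $\Phi$ consists of all functions $U$, $U-U^0$ and $V-V^0$, indexed by these choices. Assign the length $\log3+l\log2+lk\log(2|\mathcal A|)$, so that $\sum e^{-\ell}\le1$.

**Range.** Since $a_iS_i=S_i-S_{i+1}$, the sum of $a_iS_i$ over the displayed range is at most $S_{(l-1)k+1}\le e^{1-l}$. Together with $g\le2a_i$, this gives $0\le U\le1$ and $|V|\le1/2$. All members of $\Phi$ therefore take values in $[-1,1]$.

**Means.** Draw $l$ with probability $2^{-l}$. The expected length is then $O((\log M)/g)$. Draw the signs independently and uniformly.

For parts 1 and 2, draw the $a_j$ independently from $\beta$. Then $4\mathbb EU=g\sum_{i\ge1}(1-p_\beta)^{i-1}=g/p_\beta$, and $4\mathbb EU^0=1$.

For part 3, draw $a_j$ from $\beta$ if $\sigma_j=1$ and from $\beta'$ otherwise. Then $\mathbb EV^0=0$ and

$$
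4\mathbb EV=\frac{p_\beta-p_{\beta'}}2\sum_{i\ge1}\Big(1-\frac{p_\beta+p_{\beta'}}2\Big)^{i-1}=\frac{p_\beta-p_{\beta'}}{p_\beta+p_{\beta'}} .
$$

**Second moments.** Fix a context. Both $U$ and $V$ are affine in each $a_j$, so each partial derivative is the difference of the values at $a_j=1$ and $a_j=0$. If all other coordinates lie in $[g/2,1]$, these values obey the range bounds up to a factor $(1-g/2)^{-1}\le4/3$. Every partial derivative is thus at most $2$ in absolute value. For $\tilde\phi=U-U^0$ or $V-V^0$, it follows that

$$
|\tilde\phi|\le\min\Big\{1,\ 2g\sum_{j\le lk}|v_{a_j}|\Big\}.
$$

Separate the terms with $|v_{a_j}|\le1$ from the rest. Use Cauchy–Schwarz on the first group and $\min\{1,y\}^2\le y$ on the second:

$$
\tilde\phi^2\lesssim g^2lk\sum_jv_{a_j}^2\mathbf 1\{|v_{a_j}|\le1\}+g\sum_j|v_{a_j}|\mathbf 1\{|v_{a_j}|>1\}\lesssim\frac lk\sum_{j\le lk}H_{a_j}.
$$

Taking expectations and using $\mathbb El^2=6$ completes the proof. ∎

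### A.3 Proof of Lemma 3

Discard the indices with $s_i>1$, for which the conclusion is trivial. Replace each remaining index by two, with functions and targets $(\pm\phi_i,\pm b_i)$ and length $\ell_i=\ell(\phi_i)+\log2$. The hypothesis implies

$$
|b_i|\le(2+\kappa)\sqrt{PF_i^2}+s_i\le3+\kappa .
$$

If some $|b_i|$ exceeds $3+\kappa$, the hypothesis fails and we output $m=0$.

Number the rounds of the block $1,\dots,n$. Set $\eta=\lambda/(16\kappa)$ and $w_{0,i}=e^{-\ell_i}$, and define

$$
m_t(x)=2\cdot\mathbf 1\Big\{\sum_iw_{t-1,i}\phi_i(x)<0\Big\},
$$

$$
z_{t,i}=(m_t\phi_i-\kappa\lambda F_i^2)(X_t)-b_i-s_i,\qquad w_{t,i}=w_{t-1,i}(1+\eta z_{t,i}).
$$

The output is $m=n^{-1}\sum_tm_t$. We have $|\eta z_{t,i}|\le1/2$ and $\mathbb E_tz_{t,i}^2\lesssim\kappa^2(PF_i^2+s_i)$.

At every $x$, the value $m_t(x)$ minimizes $y\sum_iw_{t-1,i}\phi_i(x)$ over $y\in[0,2]$. Comparing with $m^*$ gives $\sum_iw_{t-1,i}\mathbb E_tz_{t,i}\le0$. The total weight is therefore a nonnegative supermartingale with initial value at most one. With probability at least $1-\alpha/2$, for all $i$,

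$$
\sum_t\log(1+\eta z_{t,i})\le\ell_i+\log(2/\alpha).
$$

For each $i$, the product $\prod_t(1+\eta z_{t,i})^{-1}/\mathbb E_t(1+\eta z_{t,i})^{-1}$ has mean one. Apply Markov's inequality at level $\alpha e^{-\ell_i}/2$ and combine with the last display. With probability at least $1-\alpha$, for all $i$,

$$
-\sum_t\log\mathbb E_t(1+\eta z_{t,i})^{-1}\le2\big(\ell_i+\log(2/\alpha)\big).
$$

Now use $-\log y\ge1-y$, and $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$:

$$
\frac1n\sum_t\mathbb E_tz_{t,i}\le\frac{2\eta}n\sum_t\mathbb E_tz_{t,i}^2+\frac{2(\ell_i+\log(2/\alpha))}{\eta n}.
$$

The left side equals $P[m\phi_i]-b_i-\kappa\lambda PF_i^2-s_i$. Insert the second-moment bound and the hypothesis on $b_i$. Since both signs of $\phi_i$ are present, the claim follows. ∎

### A.4 Proof of Lemma 4

Let $\mathcal S$ be the set of sequences $\mathbf s\in\mathcal E^T$ with at most $B$ runs, so $|\mathcal S|\le(MT)^B$. Let $q_t(e)$ equal $e(X_t)$ if $A_t=1$ and $1-e(X_t)$ otherwise. Define distributions on $\mathcal S$ by

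$$
\omega_t(\mathbf s)\propto\prod_{j<t}\sqrt{q_j(\mathbf s_j)} .
$$

In each round draw a fresh $\mathbf s\sim\omega_t$, and set $\check e_t=\mathbf s_t$.

Put $Z_t=\sum_{\mathbf s}\omega_t(\mathbf s)\sqrt{q_t(\mathbf s_t)/q_t(e_t)}$. The product of these variables telescopes. Since the realized sequence of loggers lies in $\mathcal S$, however it was chosen,

$$
\prod_tZ_t=\frac1{|\mathcal S|}\sum_{\mathbf s}\prod_t\sqrt{\frac{q_t(\mathbf s_t)}{q_t(e_t)}}\ge\frac1{|\mathcal S|}.
$$

Let $d_t=\sum_{\mathbf s}\omega_t(\mathbf s)P(\sqrt{\mathbf s_t}-\sqrt{e_t})^2$. The formula for Hellinger affinity gives $\mathbb E_tZ_t\le e^{-d_t/2}$. Markov's inequality for $\prod_tZ_te^{d_t/2}$ then shows that $\sum_td_t\le2\log(2|\mathcal S|/\alpha)$ with probability at least $1-\alpha/2$.

Given all the data and loggers, the variables $P(\sqrt{\check e_t}-\sqrt{e_t})^2\in[0,1]$ are independent with means $d_t$. By Chernoff's bound, with overall probability at least $1-\alpha$, their sum is $O(B\log(MT)+\log(2/\alpha))$.

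Finally, $\min\{|\rho-1|/2,(\rho-1)^2/4\}\le2(\sqrt\rho-1)^2$ for all $\rho>0$. Taking $\rho=e_t/\check e_t$ gives $H_{a_t}\le2(\sqrt{e_t}-\sqrt{\check e_t})^2/g$. Integrate, sum over $t$ and divide by $n$. ∎
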